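# The Minimax Misclassification Rate of Locally Stationary Time Series under Polynomial Physical Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes of nonlinear locally stationary time series can be separated by their second-order characteristics with an error probability that tends to zero. In this article, we determine how small this probability can be made. Suppose the series have length $n$, smooth time-varying autocovariances, $q>2$ moments, and a physical dependence measure bounded by a multiple of $j^{-\tau}$. Suppose also that the classes differ by a small fixed amount at one of finitely many lags. If $\tau>1/2$, the minimax misclassification probability has exact order $(n^{2\tau-1}\log n)^{-q/2}$, whatever the number of training series. If $\tau\le1/2$, it does not tend to zero. For balanced training samples of fixed size, we also find the exact order jointly in the separation and the number of testing series, over an explicit range of separations. When $q\ge4$ and $\tau>1$, this range comes within a logarithmic factor of the usual nonparametric rate. The optimal order is attained by a threshold rule based on block medians, which uses the smoothness of the autocovariances but not $q$, $\tau$ or the separation.

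**Key Words:** Entropy method; Locally stationary time series; Median of means; Minimax lower bound; Physical dependence measure; Time series classification.

## 1 Introduction

A classifier of clinical recordings, such as electroencephalograms, is often trained on a few subjects and then applied to many. The recordings are nonstationary and may be nonlinear and heavy-tailed. Qian, Ding and Li (2025) modeled this problem by locally stationary series with $q>2$ moments whose physical dependence measure (Wu, 2005) decays like $j^{-\tau}$. Their guarantee is that all testing series are labeled correctly with probability tending to one. It needs $\tau$ to be fairly large, gives no rate for the error probability, and is argued with one training series per class and one testing series. This leaves three questions. How small can the error probability be? How many series can be classified without a mistake? What is gained from further training subjects?

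The related literature falls into two groups. The first concerns discrimination of locally stationary series. Consistent procedures were given by Sakiyama and Taniguchi (2004), Huang, Ombao and Stoffer (2004), and Fryzlewicz and Ombao (2009), and Hirukawa (2012) derived large deviation results for Gaussian processes. Ding, Qian and Wang (2026) extended the autoregressive approach to multivariate series with geometrically decaying dependence. The second group concerns deviation inequalities. Under physical dependence, Nagaev-type inequalities are available for sample means and covariances (Liu, Xiao and Wu, 2013; Zhang and Wu, 2021). They describe particular statistics and not the best possible one. Robust estimators have much lighter tails under independence (Devroye et al., 2016), mixing (Lerasle and Oliveira, 2011), and geometrically decaying physical dependence (Zhang, 2021). To our knowledge, the best attainable error probability under polynomial decay has not been determined.

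In this article, we determine it. Suppose the autocovariances are $d$ times differentiable in time, and differ between the classes by at least $\Delta$ at some time and some lag up to a fixed $b$. For $\tau>1/2$, define

$$
p=p(n,\Delta)=\Big\{\Delta^2\,\big(n\Delta^{1/d}\big)^{2\tau-1}\log n\Big\}^{-q/2}. \tag{1}
$$

Take a fixed number $N$ of training series per class and any number $N_3$ of testing series. For small $\Delta$ in the range (6) below, we show that the minimax probability of making at least one mistake has exact order

$$
\min\big\{1,\ N_3\,p+\Delta^{-1/d}p^{N}\big\}. \tag{2}
$$

The same holds when $\Delta$ is the gap between the maximum deviation features of Qian, Ding and Li at a fixed autoregressive order.

More specifically, Theorem 1 gives a deviation inequality for a block median estimator of the local autocovariance. Theorem 2 turns it into the upper bound in (2), and Theorem 3 gives the lower bound. The first term of (2) is the chance that a testing series behaves like the other class throughout the stretch on which the classes differ. The second is the chance that all training series of one class display a false difference at the same place.

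The median of means goes back to Nemirovsky and Yudin (1983). Its usual analysis relies on independence or mixing, neither of which we assume. We instead study the conditional $L_q$ norm of a smoothed failure indicator, and show that it inherits the physical dependence of the series. The logarithm in (1) then comes from an inequality for functions supported on rare events. This inequality is a product space analogue of the logarithmic gains of Gross (1975), Adams (1979) and Talagrand (1994), and we prove it by the entropy method (Boucheron, Lugosi and Massart, 2013). For the lower bound, we construct a stationary switch that is rarely on, stays on for a long time, and depends only weakly on each innovation.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $x_+=\max(x,0)$. Unless stated otherwise, the positive constants $c,C,C_0,\Delta_0,\ldots$ depend only on $b$, $N$ and the parameters of Assumption 1, and $n$ is sufficiently large in terms of the same quantities. We write $u\asymp v$ if $cv\le u\le Cv$.

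Section 2 describes the classifier, and Section 3 states the results. The supplementary appendix contains additional discussions and all proofs.

## 2 Feature Construction and Classification

### 2.1 Feature construction based on block medians

Consider one mean zero series $(z_i)_{i=1}^n$ with local autocovariance $\gamma(t,h)$, whose $d$th derivative in $t$ is bounded by $L$. Let $k=16\lceil\log^2n\rceil$. A *scale* is a number $\ell\in\{1,2,4,\ldots\}$ with $2dk\ell\le n$. At scale $\ell$, put

$$
m=k\ell,\qquad \varepsilon_\ell=L(2dm/n)^d,\qquad \mathcal T_\ell=\{0,m/n,2m/n,\ldots\}\cap[0,1].
$$

Given $t\in[0,1]$ and a lag $0\le h<m$, let $I$ be the set of $dm$ consecutive integers in $\{h+1,\ldots,n\}$ whose center is nearest to $nt$. Then $|i-nt|\le2dm$ for $i\in I$. Each residue class modulo $m$ has $d$ elements in $I$, and we give them the Lagrange interpolation weights

$$
\omega_i=\prod_{i'\in I\setminus\{i\},\ i'\equiv i\ (\mathrm{mod}\ m)}\frac{nt-i'}{i-i'},\qquad |\omega_i|\le(2d)^{d-1}.
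$$

Split $I$ into consecutive blocks $B_1,\ldots,B_{dk}$ of length $\ell$, and define

$$
T_l(z)=\frac1\ell\sum_{i\in B_l}\omega_iz_iz_{i-h},\qquad
\widehat\gamma_\ell(t,h)=\operatorname*{median}_{1\le l\le k}\ \sum_{v=0}^{d-1}T_{l+vk}(z). \tag{3}
$$

For $d=1$, this is a local median of means. For larger $d$, the weights remove the local polynomial trend.

### 2.2 Threshold-based classification

We observe $N_1\ge1$ training series from class 1, $N_2\ge1$ from class 2, and $N_3\ge1$ testing series. All are independent and have length $n$. We search from coarse to fine scales, in the spirit of Lepski (1990), for one feature that separates the training data.

**Algorithm 1.**

**Input:** The series, the values $b,d,L$, and an integer $1\le N\le\min(N_1,N_2)$. Keep $N$ training series from each class.

**Step 1:** Visit the scales in decreasing order. At scale $\ell$, compute (3) for each kept series, each $t\in\mathcal T_\ell$ and each $0\le h\le b$.

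**Step 2:** Stop at the first $(\ell,t,h)$ at which every value from one class exceeds every value from the other by more than $8\varepsilon_\ell$. Let $\vartheta$ be the midpoint of the gap. If there is no such triple, assign arbitrary labels.

**Step 3:** For each testing series, compute (3) at the selected triple. Assign the series to the class whose training values lie on the same side of $\vartheta$.

The algorithm uses $O(n\log n)$ operations per training series. It does not involve $q$, $\tau$ or $\Delta$.

### 2.3 Comparison with alternative methods

Qian, Ding and Li (2025) estimate the autoregressive coefficient functions of Ding and Zhou (2023) by sieve least squares, and threshold their maximum deviation. Algorithm 1 also thresholds one interpretable feature, but it replaces averages by medians.

This change affects the order of the error. One spike can move a sample autocovariance by a constant. As Appendix S1.1 shows, thresholding a least squares coefficient can therefore fail with probability of order $n^{1-q/2}$, even for a 1-dependent series. To move (3), a disturbance must affect a fixed fraction of the window. For $q=4$, $\tau=2$ and a fixed separation, the two orders are $n^{-1}$ and $n^{-6}(\log n)^{-2}$.

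## 3 Theoretical Analysis

### 3.1 Locally stationary time series and feature analysis

Let $\xi_i$, $i\in\mathbb Z$, be i.i.d. with an arbitrary law. Let $\mathcal F_i$ denote both $(\ldots,\xi_{i-1},\xi_i)$ and its $\sigma$-field. We consider

$$
z_i=G(i/n,\mathcal F_i),\qquad \gamma(t,h)=\operatorname{Cov}\{G(t,\mathcal F_0),G(t,\mathcal F_h)\}. \tag{4}
$$

For a function $Y$ of the innovations, $Y^{(j)}$ denotes its value after $\xi_j$ is replaced by an independent copy.

**Definition 1** (Wu, 2005). The physical dependence measure is $\delta(j,q)=\sup_t\|G(t,\mathcal F_0)-G(t,\mathcal F_0)^{(-j)}\|_q$.

**Assumption 1.** For some $q>2$, $\tau>0$, integer $d\ge1$ and $\Lambda,L,\kappa>0$, the following hold for all $t,t'\in[0,1]$.

1. $\mathbb EG(t,\mathcal F_0)=0$, $\|G(t,\mathcal F_0)\|_q\le\Lambda$, and $\|G(t,\mathcal F_0)-G(t',\mathcal F_0)\|_q\le\Lambda|t-t'|$.
2. $\delta(j,q)\le\Lambda j^{-\tau}$ for all $j\ge1$.
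3. For every $h$, $\gamma(\cdot,h)\in C^d([0,1])$ and $|\partial_t^d\gamma(t,h)|\le L$.
4. For every $j$, the eigenvalues of $\Gamma^j(t)=(\gamma(t,|u-v|))_{u,v\le j}$ are at least $\kappa$.

Denote this class of processes by $\mathcal P$. These are the model conditions of Qian, Ding and Li with the constants named, except that they take $\tau>1$. We assume $\tau>1/2$ everywhere except in Theorem 3(d). Define

$$
r_0=\max\Big\{2,\frac q{q-2}\Big\},\qquad
r=\begin{cases}r_0,&\tau>1,\\ 2\tau r_0/(2\tau-1),&1/2<\tau\le1.\end{cases} \tag{5}
$$

We consider the separations that satisfy

$$
n\Delta^{r+1/d}\ge C_0\log^2n \tag{6}
$$

for a sufficiently large $C_0$. For $q\ge4$ and $\tau>1$, this reads $\Delta\ge C(\log^2n/n)^{d/(2d+1)}$. Up to the logarithm, it is then necessary for consistency; see Appendix S1.2.

**Theorem 1.** *Let $G\in\mathcal P$, and let $\ell$ be a scale such that (6) holds with $\varepsilon_\ell$ in place of $\Delta$. Then, for all $t\in[0,1]$ and $0\le h\le b+1/\varepsilon_\ell$,*

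$$
\mathbb P\big(|\widehat\gamma_\ell(t,h)-\gamma(t,h)|>2\varepsilon_\ell\big)\le C\,p(n,\varepsilon_\ell).
$$

The proof is in Appendix S2.1. The products $z_iz_{i-h}$ have only $q/2$ moments, yet the bound has the full power $q$. Unlike the tail of a sample autocovariance, it also keeps improving as $\tau$ grows.

### 3.2 Guarantees of the proposed method

For classes generated by $G_1$ and $G_2$, define

$$
\rho_b(G_1,G_2)=\max_{0\le h\le b}\ \sup_t|\gamma_1(t,h)-\gamma_2(t,h)|,
$$

where $b\ge1$ is fixed. Let $\rho_\infty$ be the supremum over all lags. Let $\mathcal E$ be the event that at least one testing series is misclassified.

**Theorem 2.** *Let $G_1,G_2\in\mathcal P$, and let $\Delta\le\Delta_0$ satisfy (6). The following hold for any true testing labels.*

*(a) If $\rho_b(G_1,G_2)\ge\Delta$, Algorithm 1 satisfies $\mathbb P(\mathcal E)\le C(N_3p+\Delta^{-1/d}p^N)$.*

*(b) Suppose $\tau>1$ and $\rho_\infty(G_1,G_2)\ge\Delta$. If Step 1 scans all lags $h<m$ with $h\le b+1/\varepsilon_\ell$, then $\mathbb P(\mathcal E)\le C(N_3p+\Delta^{-1-1/d}p^N)$.*

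The proof is in Appendix S2.2.

### 3.3 Minimax optimality

Define the minimax risk

$$
\mathcal R=\inf_{\text{classifiers}}\ \sup_{G_1,G_2\in\mathcal P:\ \rho_b(G_1,G_2)\ge\Delta}\ \max_{\text{testing labels}}\ \mathbb P(\mathcal E).
$$

A classifier here may use all the series jointly, and may know $\Delta$ and the parameters of $\mathcal P$. From now on, we assume $\Lambda\ge3\sqrt q$ and $\kappa\le1/2$, so that $\mathcal P$ contains standard Gaussian white noise with room to spare.

**Theorem 3.** *Let $\Delta\le\Delta_0$. In (a) and (b), suppose (6) holds. In (c) and (d), let $\Delta$ be fixed.*

*(a) For all $N_1,N_2$, we have $\mathcal R\ge c\min(1,N_3p)$, with $c$ free of $N_1,N_2$. This holds even for classifiers that know $G_1$ and $G_2$.*

*(b) Let $N=\min(N_1,N_2)$. Put $N'=N$ if $N_1=N_2$, and $N'=N+1$ otherwise. Then $\mathcal R\ge c\min(1,\Delta^{-1/d}p^{N'})$.*

*(c) There is a pair $G_1,G_2\in\mathcal P$ with $\rho_b\ge\Delta$, not depending on $n$, whose Bayes error under equal priors is at least $c(n^{2\tau-1}\log n)^{-q/2}$ for all large $n$.*

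*(d) If $0<\tau\le1/2$, then $\liminf_{n}\mathcal R>0$.*

The proof is in Appendix S2.3. Part (c) shows that the rate is attained by a single pair of classes.

To connect with autoregressive features, let $(\phi_1(t),\ldots,\phi_b(t))^\top=\Gamma^b(t)^{-1}(\gamma(t,1),\ldots,\gamma(t,b))^\top$. The population feature of Qian, Ding and Li is $D^*(j)=\sup_{t,t'}|\phi_j(t)-\phi_j(t')|$.

**Corollary 1.** *Let $\tau>1/2$, and let $\Delta\le\Delta_0$ satisfy (6).*

*(a) If $N_1=N_2=N$, then $\mathcal R\asymp\min\{1,N_3p+\Delta^{-1/d}p^N\}$.*

*(b) If $\Delta$ is fixed, then $\mathcal R\asymp\min\{1,N_3(n^{2\tau-1}\log n)^{-q/2}\}$, with constants that depend on $\Delta$ but not on $N_1,N_2,N_3$.*

*(c) There is $N_0=N_0(q,\tau)$ such that $\mathcal R\asymp\min(1,N_3p)$ uniformly over $N_1,N_2\ge N_0$. If $\tau>1$, this also holds with $\rho_\infty$ in place of $\rho_b$.*

*The conclusions for $\rho_b$ remain true if it is replaced by $\max_{j\le b}|D_1^*(j)-D_2^*(j)|$.*

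The proof is in Appendix S2.4. We make three remarks.

First, for a fixed separation, all testing series can be labeled correctly with probability tending to one if and only if $N_3=o\{(n^{2\tau-1}\log n)^{q/2}\}$. One training series per class is then as good, up to a constant, as knowing both laws.

Second, the training size matters when the difference is mild. Let $N_3=1$ and $\Delta^{-1/d}p\le1$. One series per class gives a risk of order $\Delta^{-1/d}p$. Two per class give order $p$, and further series do not improve the order.

Third, the training size can change the boundary of consistent classification. Let $q\ge4$, $1<\tau<1+1/(2Nqd)$, $N_1=N_2=N$ and $N_3=1$. Solving $\Delta^{-1/d}p^N=1$ gives

$$
\Delta_n=(n^{2\tau-1}\log n)^{-d/\{2d+2\tau-1+2/(Nq)\}}.
$$

This exceeds $n^{-d/(2d+1)}$ by a power of $n$, and so satisfies (6). By part (a) and the monotonicity of $\mathcal R$ in $\Delta$, we have $\mathcal R\to0$ if and only if $\Delta/\Delta_n\to\infty$.

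Some cases are not settled here. When $N_1\ne N_2$ and $\Delta^{-1/d}p^{\min(N_1,N_2)}$ dominates $N_3p$, our bounds can differ, by at most a factor of order $1/p$. We do not claim that (6) is the widest possible range when $q<4$ or $\tau\le1$. Adaptation to $d$ and $L$ also remains open.

# Supplementary Appendix

## S1 Additional discussions

### S1.1 The error of a least squares rule

Let $e_i$ be i.i.d. standard normal. Independently, let $\chi_i$ be i.i.d., equal to $\pm\sqrt n$ with probability $n^{-q/2}/2$ each and to zero otherwise. The series $z_i=e_i+\chi_i+\chi_{i-1}$ belongs to $\mathcal P$ for every $\tau$, and its lag one correlation tends to zero.

With probability of order $n^{1-q/2}$, exactly one of $\chi_0,\ldots,\chi_n$ is nonzero, and its index lies in $[1,n-2]$. Given this event, the least squares coefficient $\sum z_iz_{i-1}/\sum z_{i-1}^2$ tends to $1/3$ in probability. Take the other class to be Gaussian with lag one correlation $1/4$. Any threshold between the two population values then errs with probability at least $cn^{1-q/2}$.

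### S1.2 Discussion of condition (6)

Compare $z_i=e_i$ with $z_i=e_i+\theta(i/n)e_{i-b}$, where $\theta$ is a smooth interior bump of height $\Delta$ and width of order $\Delta^{1/d}$. The Kullback–Leibler divergence is $\frac12\sum_i\theta(i/n)^2\le C(n\Delta^{2+1/d}+\Delta^2)$. Consistent classification is therefore impossible if $n\Delta^{2+1/d}$ stays bounded.

## S2 Proofs

We first record a consequence of (6). Let $\varepsilon\le\max(1,L)$ satisfy (6) in place of $\Delta$, and put $\bar m=n\varepsilon^{1/d}$ and $x=\bar m^{1/2-\tau}/\varepsilon$. Then $\varepsilon\ge\bar m^{-1/r}$. Since $r\ge2$ and $1/r<\tau-1/2$, we obtain

$$
\bar m\ge n^{2/3},\qquad cn^{-\tau}\le x\le n^{-c_0},\qquad p(n,\varepsilon)=x^q(\log n)^{-q/2}, \tag{S1}
$$

where $c_0=\frac23(\tau-\frac12-\frac1r)>0$.

### S2.1 Proof of Theorem 1

We begin with the inequality for functions supported on rare events.

**Lemma S1.** *Let $W\in[0,1]$ be a function of the innovations with $\mathbb P(W>0)\le\alpha\le1$. Put $a=\|W\|_q>0$ and $\eta_j=\|W-W^{(j)}\|_q$. Then*

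$$
a^q\log\frac1{4\alpha}\le C_q\Big\{a^{q-2}\sum_j\eta_j^2+\log(1/a)\sum_j\eta_j^q\Big\}.
$$

*Proof.* Let $V=\max(W,a)$ and $F=V^q$, so that $\mathbb EF\le2a^q$. Write $\operatorname{Ent}F=\mathbb E(F\log F)-\mathbb EF\log\mathbb EF$. We use two standard facts (Boucheron, Lugosi and Massart, 2013, Chapter 4 and Theorem 6.6). For bounded $g$,

$$
\mathbb E(Fg)-\mathbb EF\log\mathbb Ee^g\ \le\ \operatorname{Ent}F\ \le\ \sum_j\mathbb E\,\varphi(F,F^{(j)}), \tag{S2}
$$

where $\varphi(u,v)=u\log(u/v)-u+v$. The upper bound extends from finitely to countably many innovations by martingale convergence and the joint convexity of $\varphi$.

Take $g=\log(1/\alpha)\,\mathbb I(W>0)$. Then $\mathbb Ee^g\le2$, so the left side of (S2) is at least $a^q\log\{1/(4\alpha)\}$.

For the right side, write $V'=V^{(j)}$. If $V\le2V'$, the inequality $\varphi(u,v)\le(u-v)^2/v$ gives

$$
\varphi(F,F^{(j)})\le q^24^{q-1}(V')^{q-2}(V-V')^2.
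$$

If $V>2V'$, then $V<2|V-V'|$ and $V/V'\le1/a$, so

$$
\varphi(F,F^{(j)})\le q2^q|V-V'|^q\log(1/a).
$$

Since $|V-V'|\le|W-W^{(j)}|$, Hölder's inequality gives the result. $\square$

Call $Y\in[0,1]$ an *$A$-score on the interval $[s,e]$* if it is $\mathcal F_e$-measurable and

$$
\|Y-Y^{(j)}\|_q\le A(s-j)^{-\tau}\quad\text{for all }j<s.
$$

The next lemma takes the place of a mixing condition.

**Lemma S2.** *Let $A\ge1$, $0<\alpha\le2^{-q-4}$, and let $g\ge1$ be an integer. For $1\le l\le K$, let $Y_l$ be an $A$-score on $[s_l,e_l]$ with $\mathbb P(Y_l>0)\le\alpha^2$. Suppose $s_{l+1}-e_l\ge g$. Then, for every $u>0$,*

$$
\mathbb P(\#\{l:Y_l=1\}\ge u)\le2^K(2^q\alpha)^u+CK\Big[\Big\{\frac{A^2g^{1-2\tau}}{\log(1/\alpha)}\Big\}^{q/2}+A^qg^{1-q\tau}\log(2g)\Big],
$$

*where $C$ depends only on $q$ and $\tau$.*

*Proof.* Put $\mathcal G_l=\mathcal F_{s_l-g}$, and define

$$
U_l=\{\mathbb E(Y_l^q\mid\mathcal G_l)\}^{1/q},\qquad W_l=(U_l-\alpha^{1/q})_+,\qquad E_l=\{Y_l=1,\ U_l\le2\alpha^{1/q}\}.
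$$

We have $E_l\in\mathcal G_{l+1}$ and $\mathbb P(E_l\mid\mathcal G_l)\le2^q\alpha$. By successive conditioning and a union bound over subsets, at least $u$ of the $E_l$ occur with probability at most $2^K(2^q\alpha)^u$. Moreover,

$$
\mathbb P(\{Y_l=1\}\setminus E_l)\le\mathbb E\{U_l^q\,\mathbb I(U_l>2\alpha^{1/q})\}\le2^q\,\mathbb EW_l^q.
$$

It remains to bound $a=\|W_l\|_q$, which we may assume is positive.

Markov's inequality gives $\mathbb P(W_l>0)\le\mathbb EY_l^q/\alpha\le\alpha$. The variable $U_l$ is the $L_q$ norm of $Y_l$ with respect to the innovations after time $s_l-g$. The triangle inequality for this norm gives, for $j\le s_l-g$,

$$
\eta_j=\|W_l-W_l^{(j)}\|_q\le\|U_l-U_l^{(j)}\|_q\le\|Y_l-Y_l^{(j)}\|_q\le A(s_l-j)^{-\tau}.
$$

For larger $j$, $\eta_j=0$. Hence $\sum\eta_j^2\le CA^2g^{1-2\tau}$ and $\sum\eta_j^q\le CA^qg^{1-q\tau}$.

Since $\log\{1/(4\alpha)\}\ge\frac12\log(1/\alpha)\ge1$, Lemma S1 shows that

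$$
a^2\le\frac{CA^2g^{1-2\tau}}{\log(1/\alpha)}\qquad\text{or}\qquad a^q\le CA^qg^{1-q\tau}\log(1/a).
$$

In the second case, either $a\le g^{-\tau}$ or $\log(1/a)\le\tau\log g$. Both give $a^q\le CA^qg^{1-q\tau}\log(2g)$. $\square$

We now prove the theorem. Write $\varepsilon=\varepsilon_\ell\le L$, and let $x$ be as in (S1). Note that $m\asymp\bar m$. By (6), $\ell\varepsilon^r$ and $n\varepsilon^2$ are at least $cC_0$. Also $h\le C/\varepsilon$, so $h\le\ell/2$ when $C_0$ is large.

*Step 1: Bias.* Assumption 1 gives $|\mathbb Ez_iz_{i-h}-\gamma(i/n,h)|\le\Lambda^2h/n$. Up to an error $Ch/n\le\varepsilon/2$, the expectation of $\sum_vT_{l+vk}$ is therefore an average of $\ell$ Lagrange interpolants of $\gamma(\cdot,h)$ at $t$. Each of them is within $L(2dm/n)^d/d!\le\varepsilon$ of $\gamma(t,h)$.

Call block $l$ *bad* if $|T_l-\mathbb ET_l|>\varepsilon/(2d)$. The event in the theorem requires at least $k/2$ bad blocks.

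*Step 2: One block.* We claim that

$$
\mathbb E|T_l-\mathbb ET_l|\le C\ell^{-1/r}. \tag{S3}
$$

Let $X_i=z_iz_{i-h}$ and $q'=\min(2,q/2)$, so that $1-1/q'=1/r_0$. Put $D_{ij}=\mathbb E(X_i\mid\mathcal F_{i-j})-\mathbb E(X_i\mid\mathcal F_{i-j-1})$. Then

$$
\|D_{ij}\|_{q'}\le\|X_i-X_i^{(i-j)}\|_{q/2}\le\Lambda\{\delta(j,q)+\delta(j-h,q)\}.
$$

For fixed $j$, the $D_{ij}$ are martingale differences in $i$. The inequality $\mathbb E|\sum D_i|^{q'}\le2\sum\mathbb E|D_i|^{q'}$ of von Bahr and Esseen (1965) yields

$$
\Big\|\frac1\ell\sum_{i\in B_l}\omega_iD_{ij}\Big\|_{q'}\le C\ell^{-1/r_0}\{\delta(j,q)+\delta(j-h,q)\}.
$$

If $\tau>1$, summing over $j\ge0$ proves (S3).

If $\tau\le1$, let $H=\lceil\ell^{1/(r_0\tau)}\rceil$. Since $\ell\ge cC_0\varepsilon^{-r}$, we have $H\ge2h$ for large $C_0$. The terms with $j<H$ contribute at most $C\ell^{-1/r_0}H^{1/2}$. Let a star denote resampling all innovations up to time $i-H$. By the Efron–Stein inequality, $\|z_i-z_i^*\|_2$ and $\|z_{i-h}-z_{i-h}^*\|_2$ are at most $CH^{1/2-\tau}$. Thus

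$$
\|\mathbb E(X_i\mid\mathcal F_{i-H})-\mathbb EX_i\|_1\le\|X_i-X_i^*\|_1\le CH^{1/2-\tau}.
$$

Both contributions are $O(\ell^{-1/r})$, which proves (S3).

*Step 3: Scores.* Put $\beta=1/(8d)$, and fix $\alpha_0\le2^{-q-4}$ with $(2^q\alpha_0)^{\beta/4}\le1/4$. Let $B_l^+$ be $B_l$ together with the $h$ preceding indices. For vectors indexed by $B_l^+$, define $|y|_l^2=\ell^{-1}\sum y_i^2$ and

$$
\mathcal K_l=\{y:\ |y|_l\le R,\ \ |T_l(y)-\mathbb ET_l(z)|\le\varepsilon/(4d)\}.
$$

By (S3) and Markov's inequality, we can choose $R$ and $C_0$ so large that $\mathbb P(z\notin\mathcal K_l)\le\alpha_0^2$. Define

$$
Y_l=\min\Big\{1,\ \frac1{c_1\varepsilon}\inf_{y\in\mathcal K_l}|z-y|_l\Big\}.
$$

For $y\in\mathcal K_l$, the Cauchy–Schwarz inequality gives $|T_l(z)-T_l(y)|\le C|z-y|_l(2R+|z-y|_l)$. Hence, for a small constant $c_1$, every bad block has $Y_l=1$.

Distance to a set is 1-Lipschitz. Minkowski's inequality in $L_{q/2}$ therefore gives, for $j<\min B_l^+$,

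$$
\|Y_l-Y_l^{(j)}\|_q\le\frac{\sqrt2\,\Lambda}{c_1\varepsilon}(\min B_l^+-j)^{-\tau}.
$$

So $Y_l$ is a $(C/\varepsilon)$-score on $B_l^+$, with $\mathbb P(Y_l>0)\le\alpha_0^2$. This is the step that recovers the power $q$.

*Step 4: A bound that loses logarithms.* Let $k'=k/16$. Divide the blocks into $16d$ runs of $k'$ consecutive blocks. Let $\bar Y_v$ be the average score in run $v$, and put

$$
Z_v=\min\{1,(\bar Y_v/\beta-1)_+\}.
$$

If $Z_v>0$, then at least $\beta k'/2$ blocks of the run have $Y_l\ge\beta/2$. At least $\beta k'/4$ of these have indices of the same parity.

For each parity, apply Lemma S2 to the scores $\min(1,2Y_l/\beta)$, with $\alpha=\alpha_0$, $g=\lceil\ell/2\rceil$ and $u=\beta k'/4$. Using (S1) and $k'\asymp\log^2n$, we get, for large $n$,

$$
\mathbb P(Z_v>0)\le2^{1-k'}+Ck^{1+q(\tau-1/2)}x^q\le x^{4q/5}. \tag{S4}
$$

*Step 5: The sharp bound.* Suppose at least $k/2$ blocks are bad. Then $\sum_v\bar Y_v\ge8$. The runs with $\bar Y_v<2\beta$ contribute less than $4$ to this sum. So $Z_v=1$ for at least five runs, three of which have the same parity.

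Each $Z_v$ is a $(C/\varepsilon)$-score on its run extended by $h$ indices. Extended runs of the same parity are at least $m/32$ apart. By (S4), Lemma S2 applies with $\alpha=x^{2q/5}$, $K=8d$, $g=\lfloor m/32\rfloor$ and $u=3$. The probability in the theorem is thus at most

$$
C\Big[x^{6q/5}+\frac{x^q}{\{\log(1/x)\}^{q/2}}+x^qm^{1-q/2}\log n\Big].
$$

By (S1) and $q>2$, this is at most $Cx^q(\log n)^{-q/2}=Cp(n,\varepsilon)$. $\square$

### S2.2 Proof of Theorem 2

For part (a), let $\ell_*$ be the largest scale with $\varepsilon_*:=\varepsilon_{\ell_*}\le\Delta/(14d^d)$. It exists by (6), and $\varepsilon_*\asymp\Delta$. After enlarging $C_0$, Theorem 1 applies at every scale $\ell\ge\ell_*$. Call an estimate at scale $\ell$ *accurate* if its error is at most $2\varepsilon_\ell$.

Choose $t_0$ and $h_*$ such that $f=\gamma_1(\cdot,h_*)-\gamma_2(\cdot,h_*)$ satisfies $|f(t_0)|\ge\Delta$. Interpolate $f$ at $t_0$ from $d$ consecutive points of $\mathcal T_{\ell_*}$ within distance $dk\ell_*/n$ of $t_0$. The absolute weights sum to at most $d^d$, and the remainder is at most $2L(dk\ell_*/n)^d\le\varepsilon_*$. Hence some $t_*\in\mathcal T_{\ell_*}$ has

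$$
|f(t_*)|\ge(\Delta-\varepsilon_*)/d^d\ge13\varepsilon_*.
$$

Let $\mathcal A$ be the event that one of the $2N$ training estimates at the deterministic triple $(\ell_*,t_*,h_*)$ is inaccurate. Then $\mathbb P(\mathcal A)\le Cp$. Outside $\mathcal A$, the gap at this triple is at least $9\varepsilon_*$, so the algorithm stops at a scale $\ell\ge\ell_*$.

Let $\mathcal B$ be the event that, at some triple of the search with $\ell\ge\ell_*$, all $N$ estimates from one class are inaccurate. There are at most $C\varepsilon_\ell^{-1/d}$ triples at scale $\ell$. By independence of the series and summation of a geometric series,

$$
\mathbb P(\mathcal B)\le C\sum_{\ell\ge\ell_*}\varepsilon_\ell^{-1/d}p(n,\varepsilon_\ell)^N\le C\Delta^{-1/d}p^N.
$$

Outside $\mathcal A\cup\mathcal B$, each class has an accurate estimate at the selected triple. That estimate is more than $4\varepsilon_\ell$ from $\vartheta$. The true value of the class is therefore on the same side of $\vartheta$, at a distance greater than $2\varepsilon_\ell$. Consequently, a testing series with an accurate estimate is labeled correctly.

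The selected triple is independent of the testing data. By Theorem 1, each testing estimate is inaccurate with conditional probability at most $Cp(n,\varepsilon_\ell)\le Cp$. A union bound proves (a).

For part (b), the martingale decomposition of $G(t,\mathcal F_i)$ gives $|\gamma(t,h)|\le\sum_{j\ge0}\delta(j,q)\delta(j+h,q)\le Ch^{-\tau}$. For small $\Delta_0$, a difference of size $\Delta$ thus occurs at a lag $h_*\le1/\Delta\le1/\varepsilon_*$, which is scanned. The same argument applies, with at most $C\varepsilon_\ell^{-1-1/d}$ triples at scale $\ell$. $\square$

### S2.3 Proof of Theorem 3

We first construct the switch.

**Lemma S3.** *Let $\zeta_i$ be i.i.d. standard normal, let $M$ be an integer, and let $\pi\in(0,1)$ satisfy $2\le\log(1/\pi)\le M/8$. There is a process $S_i=S(\zeta_{i-3M+1},\ldots,\zeta_i)\in[0,1]$ such that, for all $j$,*

$$
\mathbb P(S_0=\cdots=S_M=1)\ge\pi,\qquad \mathbb ES_0\le15\pi,\qquad
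\|S_0-S_0^{(j)}\|_q\le C_q\,\pi^{1/q}\sqrt{\frac{\log(1/\pi)}M}.
$$

*Proof.* Put $s=\log(1/\pi)$, and define

$$
g_i=M^{-1/2}\sum_{j=0}^{M-1}\zeta_{i-j},\qquad V_i=\max_{i-M<v\le i}g_v,\qquad W_i=\max(V_i,V_{i-M}).
$$

Choose $u$ with $\mathbb P(V_0\ge u)=\pi$, and set

$$
S_i=\min\big\{1,\ \big(1+\sqrt s\,(W_i-u)\big)_+\big\}.
$$

Since $W_i\ge V_0$ for $0\le i\le M$, the first claim holds.

Adding $y/\sqrt M$ to each of the $2M-1$ variables in $V_0$ raises $V_0$ by $y$. This shift has squared length at most $2y^2$, so its likelihood ratio has $L_s$ norm at most $\exp(sy^2)$. By Hölder's inequality,

$$
\mathbb P(V_0\ge u-y)\le\pi^{1-1/s}\exp(sy^2)=\pi\exp(1+sy^2). \tag{S5}
$$

Taking $y=s^{-1/2}$ gives $\mathbb P(S_0>0)\le2\exp(2)\pi\le15\pi$, which implies the second claim.

For the third, let $W^0$ be the value of $W_0$ when $\zeta_j$ is set to zero. It is independent of $\zeta_j$, and $W^0\le W_0$ when $\zeta_j\ge0$. Hence $\mathbb P(W^0\ge w)\le2\mathbb P(W_0\ge w)\le4\mathbb P(V_0\ge w)$ for all $w$. Also $W_0\le W^0+|\zeta_j|/\sqrt M$. By (S5),

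$$
\mathbb P(S_0>0\mid\zeta_j)\le4\pi\exp(3+2s\zeta_j^2/M)\le C\pi\exp(\zeta_j^2/4).
$$

With $\zeta_j'$ the independent copy, we have

$$
|S_0-S_0^{(j)}|\le\sqrt{s/M}\,|\zeta_j-\zeta_j'|\ \mathbb I(S_0>0\text{ or }S_0^{(j)}>0).
$$

By symmetry, its $q$th moment is at most $C\pi(s/M)^{q/2}\,\mathbb E\{|\zeta_j-\zeta_j'|^q\exp(\zeta_j^2/4)\}$. The last expectation is finite. $\square$

*The processes.* Let $\xi_i=(e_i,\zeta_i)$ have independent standard normal coordinates; the pair can be coded as one real variable. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$ with maximum one. For a large constant $K$, put

$$
M=\lceil Kn\Delta^{1/d}\rceil,\qquad J=\lfloor n/(5M)\rfloor,\qquad \theta_l(t)=3\Delta\,\psi(nt/M-5l+1),\quad1\le l\le J.
$$

For small $\Delta_0$, we have $J\ge2$ and $J\asymp\Delta^{-1/d}$. Take the switch of Lemma S3 with any

$$
\pi\in[n^{-q\tau-1},\ c_2p], \tag{S6}
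$$

where $c_2$ is a small constant. By (S1), this interval is nonempty, the lemma applies, and $\mathbb ES_0\le1/3$. Consider processes of the form

$$
G(t,\mathcal F_i)=e_i+a_i(t)e_{i-b}. \tag{S7}
$$

Let $G^\circ$ have $a_i(t)=S_i\sum_l\theta_l(t)$. Let $G^l$ have $a_i(t)=\theta_l(t)+S_i\sum_{l'\ne l}\theta_{l'}(t)$, so that bump $l$ is always on.

*Membership in $\mathcal P$.* These processes have mean zero and $L_q$ norm at most $2\|e_0\|_q\le\Lambda$. Their only nonzero autocovariances are

$$
\gamma(t,0)=1+\mathbb Ea_0(t)^2,\qquad\gamma(t,b)=\mathbb Ea_0(t).
$$

The eigenvalues of $\Gamma^j(t)$ are therefore at least $1-6\Delta\ge1/2$. The $d$th derivatives of the autocovariances are at most $C\Delta(n/M)^d\le CK^{-d}$. The $L_q$ Lipschitz constant is at most $C\Delta n/M\le C/K$. Both are admissible for large $K$.

For $j\ge1$, Lemma S3 and (S6) give

$$
\begin{aligned}
\delta(j,q)&\le C\Delta\,\mathbb I(j=b)+C\Delta\,\pi^{1/q}\sqrt{\frac{\log n}M}\ \mathbb I(j<3M)\\
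&\le C\Delta\,\mathbb I(j=b)+Cc_2^{1/q}M^{-\tau}\,\mathbb I(j<3M).
\end{aligned}
$$

This is at most $\Lambda j^{-\tau}$ when $\Delta_0$ and $c_2$ are small.

*Separation.* At the top of bump $l$, the lag $b$ autocovariances of $G^l$ and $G^\circ$ differ by $3\Delta(1-\mathbb ES_0)\ge2\Delta$. Moreover, $\phi_b(t)=\gamma(t,b)/\gamma(t,0)$. Thus

$$
D^*(b)\ge\frac{3\Delta}{1+9\Delta^2}\ge2\Delta\ \text{ for }G^l,\qquad D^*(b)\le3\Delta\,\mathbb ES_0\le\Delta\ \text{ for }G^\circ. \tag{S8}
$$

*Independent segments.* Segment $l$ consists of the times $(5l-5)M<i\le5lM$. Its bump occupies the last fifth, and $b\le M$. The observations in a segment therefore depend only on the innovations in that segment, so the segments are independent. The observations after time $5JM$ are white noise under all hypotheses and can be ignored.

Let $P$ be the law of a segment whose bump is always on, and $Q$ the law of a segment governed by the switch. The switch is independent of $(e_i)$, and equals one on the whole bump with probability at least $\pi$. Hence, as measures,

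$$
Q\ge\pi P. \tag{S9}
$$

*Part (a).* Take $(G_1,G_2)=(G^\circ,G^1)$ and $\pi=c_2p$. By (S9), the two laws of a testing series have a common part of mass at least $\pi$. The Bayes error under equal priors is thus at least $\pi/2$.

Give the testing series independent uniform labels. The posterior factorizes, so any classifier is correct on all of them with probability at most $(1-\pi/2)^{N_3}$. This proves (a).

*Part (b).* Let $\pi=\min\{c_2p,(2J)^{-1/N'}\}$, which satisfies (S6). For $1\le l\le J$, define two hypotheses $H_l$ and $H_l'$.

- If $N_1=N_2$, then under $H_l$ the classes are $(G^\circ,G^l)$ and all testing labels are 1. Under $H_l'$ the classes are $(G^l,G^\circ)$ and all testing labels are 2.
- If $N_1<N_2$, the classes are $(G^l,G^\circ)$ under both hypotheses. The first testing label is 1 under $H_l$ and 2 under $H_l'$. All other testing labels are 2. The case $N_1>N_2$ is symmetric.

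In each case, the first testing label is 1 under every $H_l$ and 2 under every $H_l'$.

Let *column $l$* consist of segment $l$ of all the series. The columns are independent. Under $H_l$ and $H_l'$, every column other than $l$ has the law $\mathsf Q$, a product of copies of $Q$. Column $l$ has a law $\mathsf A$ under $H_l$ and a law $\mathsf B$ under $H_l'$. Each is obtained from $\mathsf Q$ by replacing at most $N'$ factors by $P$.

By (S9), $\mathsf Q$ dominates both $\pi^{N'}\mathsf A$ and $\pi^{N'}\mathsf B$. With $\eta=\pi^{N'}/2$, we can therefore write

$$
\mathsf Q=\eta\mathsf A+\eta\mathsf B+(1-2\eta)\mathsf R
$$

for a probability measure $\mathsf R$. For $l\ne l'$, let $\mathsf M_{ll'}$ be the product law with $\mathsf A$ in column $l$, $\mathsf B$ in column $l'$, and $\mathsf R$ elsewhere. Expanding the products shows that the uniform mixture of the $H_l$ and the uniform mixture of the $H_l'$ both dominate

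$$
\frac{\eta(1-2\eta)^{J-2}}J\sum_{l\ne l'}\mathsf M_{ll'}.
$$

Since $2\eta J\le1/2$, this measure has mass at least $(J-1)\eta/2\ge J\pi^{N'}/8$. The two mixture probabilities of mislabeling the first testing series sum to at least this mass. Hence $\mathcal R\ge J\pi^{N'}/16$, which proves (b).

*Part (c).* For $M=2^v$ with $v\ge v_0$, let $S^{[v]}$ be the switch with $\pi_v=(M^{2\tau-1}\log M)^{-q/2}$. Put $S_i=\sup_{v\ge v_0}S_i^{[v]}$. For large $v_0$, we have $\mathbb ES_0\le15\sum_v\pi_v\le1/3$ and

$$
\|S_0-S_0^{(-j)}\|_q\le C\sum_{v:\ 3\cdot2^v>j}2^{-v\tau}\le Cj^{-\tau}.
$$

In (S7), take $a_i(t)=3\Delta\psi(t)S_i$ for $G_1$ and $a_i(t)=3\Delta\psi(t)$ for $G_2$. As above, for small $\Delta_0$ both belong to $\mathcal P$ and are separated by at least $\Delta$. Neither depends on $n$.

If $n\le2^v<2n$, then $S_1=\cdots=S_n=1$ with probability at least $\pi_v$. The Bayes error is therefore at least $\pi_v/2$.

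*Part (d).* Use the two processes of part (c), but with a single switch having $M=n$ and $\pi=1/45$. For $1\le j<3n$, we have $\|S_0-S_0^{(-j)}\|_q\le Cn^{-1/2}\le Cj^{-\tau}$, because $\tau\le1/2$. For larger $j$, this norm is zero. Both processes belong to $\mathcal P$ when $\Delta_0$ is small, and the Bayes error is at least $1/90$. $\square$

### S2.4 Proof of Corollary 1

Part (a) combines Theorem 2(a) with Theorem 3(a) and (b). Part (b) combines Theorem 2(a), applied with $N=1$, with Theorem 3(a).

For part (c), (6) and (S1) give $\Delta^{-1-1/d}\le n$ and $p\le n^{-qc_0}$. With $N=N_0=1+\lceil1/(qc_0)\rceil$, the second term in each bound of Theorem 2 is therefore at most $p$. Theorem 3(a) gives the lower bound, which also applies to $\rho_\infty\ge\rho_b$.

Finally, $|\gamma|\le\Lambda^2$ and $\|\Gamma^b(t)^{-1}\|\le1/\kappa$. The identity $\Gamma_1^{-1}-\Gamma_2^{-1}=\Gamma_1^{-1}(\Gamma_2-\Gamma_1)\Gamma_2^{-1}$ then yields

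$$
\max_{j\le b}|D_1^*(j)-D_2^*(j)|\le C\rho_b(G_1,G_2).
$$

The upper bounds thus hold under a feature gap $\Delta$, after a change of constants. The lower bounds hold by (S8). $\square$

## References

Adams, R. A. (1979). General logarithmic Sobolev inequalities and Orlicz imbeddings. *Journal of Functional Analysis*, 34.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.

Ding, X., Qian, C., and Wang, J. (2026). Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG. arXiv:2612.02763.

Ding, X. and Zhou, Z. (2023). Autoregressive approximations to nonstationary time series with inference and applications. *Annals of Statistics*, 51.

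Fryzlewicz, P. and Ombao, H. (2009). Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association*, 104.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97.

Hirukawa, J. (2012). Large-deviation results for discriminant statistics of Gaussian locally stationary processes. *Advances in Decision Sciences*, Article 572919.

Huang, H.-Y., Ombao, H., and Stoffer, D. S. (2004). Discrimination and classification of nonstationary time series using the SLEX model. *Journal of the American Statistical Association*, 99.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liu, W., Xiao, H., and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statistica Sinica*, 23.

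Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Qian, C., Ding, X., and Li, L. (2025). Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237.

Sakiyama, K. and Taniguchi, M. (2004). Discriminant analysis for locally stationary processes. *Journal of Multivariate Analysis*, 90.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability*, 22.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102.

Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. *Statistica Sinica*, 31.

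Zhang, D. and Wu, W. B. (2021). Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. *Annals of Statistics*, 49.
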